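# A Boundary Corrected Expansion of the Mean Squared Wasserstein Error of a Sample

Claude

*Autonomous unpublished manuscript*

**Abstract:** The squared Wasserstein distance between a density $p$ and a sample of size $M$ is the cost of a nearest neighbor rule that must give every sample point the same mass. We find the boundary correction to its expectation for smooth positive densities on smooth, bounded, connected domains of dimension $m\ge3$. For $m\ge4$ the correction is a positive universal constant times $M^{-3/m}$ times the boundary integral of $p^{1-3/m}$. This is the form known for the second moment of the nearest neighbor distance.

For $m=3$ that form fails. The leading correction is the surface area times $\log M/(24\pi M)$, whatever the density. We also identify the next term, which depends on the whole domain through a Green function. All remainders are smaller by a power of $M$.

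**Keywords:** nearest neighbor, Wasserstein distance, optimal matching, boundary, asymptotics

## 1 Introduction

Let $(X_i)_{i=1}^M$ be an i.i.d. sample from a density $p$ on an open set $\mathcal C\subset\mathbb R^m$. The nearest neighbor rule sends each $x\in\mathcal C$ to the closest sample point. We ask what happens when every sample point must receive mass exactly $1/M$. The least mean squared displacement is then $W_M^2$, the squared quadratic Wasserstein distance between $p$ and the empirical measure, and our subject is $E[W_M^2]$.

We build on the work of Liitiäinen, Corona and Lendasse [18]. For the distance $d_1$ from a sample point to its nearest neighbor, their theorem gives, under regularity assumptions,

$$E[d_1^2]=a'M^{-2/m}\int_{\mathcal C}p^{1-2/m}dx+b'M^{-3/m}\int_{\partial\mathcal C}p^{1-3/m}dS+o(M^{-3/m})\tag{1}$$

with explicit $a',b'$. The proof uses the fact that a nearest neighbor is found by inspecting a small ball. The mass constraint destroys this locality, since a surplus of points in one region must be balanced by transport from other regions. We show that for smooth $\mathcal C$ and smooth positive $p$, an expansion of the form (1) nevertheless holds for $E[W_M^2]$ when $m\ge4$. We also find what replaces it when $m=3$.

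The study of $W_M$ goes back to Ajtai, Komlós and Tusnády [1]. For $m\ge3$, Goldman and Trevisan [15] proved that $M^{2/m}E[W_M^2]$ converges for the uniform density on a cube. First order bounds for general densities are in [5, 7], and Huesmann and Wachtel [16] compare the first order constants under different boundary conditions. Limit laws on flat tori are proved in [8, 9]. Caracciolo, Lucibello, Parisi and Sicuro [6] predicted finite size corrections on tori by linearizing the Monge–Ampère equation. In the plane their approach was made rigorous in [2] and refined in [14], and Xu [19] studies the next term for smooth densities on surfaces. We know of no published second order expansion for a domain with boundary, or for a nonconstant density, when $m\ge3$.

The usual division into cubes is of no use here, because it creates more artificial boundary than there is true boundary. Instead we compare two optimal allocations that share their points in a ball, and we localize their costs with a smooth weight. A second obstacle is that straightening a nonconstant density distorts distances. A general change of variables gives errors at least as large as the term we seek. We use one that agrees to second order with a Möbius transformation, so that the first order distortion is a local change of scale, which the weight absorbs.

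We take the linearization from [2, 6]. Lemma 4 is in the spirit of the regularity theory of Goldman, Huesmann and Otto [13], and Lemma 6 is a local relative of the stability estimate in [11].

Section 2 states the result. Section 3 contains the geometric preparations and Section 4 the estimates for allocations. They are combined in Section 5.

## 2 Main Results

### 2.1 Basic Definitions

We write $B(x,r)$ for an open ball, $V_m$ for the volume of the unit ball, $dS$ for surface measure and $|\partial\mathcal C|$ for the surface area. The norm $\|\cdot\|$ is the supremum norm.

An *allocation* is a measurable map $T$ from $\mathcal C$ to the sample such that each set $T^{-1}(X_i)$ has probability $1/M$. Then

$$W_M^2=\min_T\int_{\mathcal C}|T(x)-x|^2p(x)\,dx.$$

The Green function $G$ is defined by

$$-\operatorname{div}(p\nabla G(\cdot,y))=\delta_y-p,\qquad \int_{\mathcal C}G(x,y)p(x)\,dx=0,$$

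with zero normal derivative on $\partial\mathcal C$. For $m=3$ we set

$$H(x)=\lim_{s\to0}\Big(p(x)\int_{\mathcal C\setminus B(x,s)}|\nabla_xG(x,y)|^2p(y)\,dy-\frac1{4\pi s}\Big),\tag{2}$$

$$\Lambda(\mathcal C,p)=\lim_{s\to0}\Big(\int_{\{x\in\mathcal C:\ \operatorname{dist}(x,\partial\mathcal C)>s\}}H(x)\,dx-\frac{|\partial\mathcal C|}{8\pi}\log\frac1s\Big).\tag{3}$$

Lemmas 2 and 3 show that these limits exist under the assumptions below.

### 2.2 Expansions of the Wasserstein Distance

**(A1)** $\mathcal C\subset\mathbb R^m$, $m\ge3$, is a bounded connected open set with $C^\infty$ boundary, and lies locally on one side of its boundary.

**(A2)** The density $p$ is $C^\infty$ and strictly positive on $\bar{\mathcal C}$.

**Theorem 1.** *There are constants $a>0$ and $b$, depending only on $m$, such that the following holds under (A1) and (A2). If $m\ge4$, then $b>0$ and*

$$E[W_M^2]=aM^{-2/m}\int_{\mathcal C}p^{1-2/m}dx+bM^{-3/m}\int_{\partial\mathcal C}p^{1-3/m}dS+\mathcal R.\tag{4}$$

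*If $m=3$, then*

$$E[W_M^2]=aM^{-2/3}\int_{\mathcal C}p^{1/3}dx+\frac1{24\pi M}\int_{\partial\mathcal C}\log(Mp)\,dS+\frac{b|\partial\mathcal C|+\Lambda(\mathcal C,p)}M+\mathcal R.\tag{5}$$

*In both cases $|\mathcal R|\le CM^{-3/m-1/(36m)}$, where $C$ depends only on $\mathcal C$ and $p$.*

For $m\ge4$, the mass constraint therefore changes only the two constants in (1). In particular, the derivatives of $p$ do not contribute at the order of the boundary term. For $m=3$, the boundary raises the cost at depth $t$ by an amount proportional to $1/t$, and integration over $t$ produces the logarithm.

The constants $a$ and $b$ are obtained as limits of problems on a torus and a slab. We have no closed form for them, and we do not claim that the exponent $1/36$ is sharp. The theorem does not cover corners, other cost exponents or the matching of two samples.

**Example 1.** For uniform points in the unit ball of $\mathbb R^3$,

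$$E[W_M^2]=a\Big(\frac{4\pi}{3M}\Big)^{2/3}+\frac{\log M}{6M}+O(M^{-1}).$$

**Example 2.** Let $m\ge4$, and let $p=1$ on a set of volume one satisfying (A1). The correction is $b|\partial\mathcal C|M^{-3/m}$. By the isoperimetric inequality, any fixed such set other than a ball has a larger expected error than the ball for all large $M$.

## 3 Properties of the Set $\mathcal C$

### 3.1 Rescaling and Model Spaces

Put $L=M^{1/m}$, which we assume large. A *sample space* is one of the following sets $D$, with a density $\rho$:

- the domain $L\mathcal C$, with $\rho(x)=p(x/L)$;
- the torus $(\mathbb R/L\mathbb Z)^m$, with $\rho=1$;
- the slab $(0,L)\times(\mathbb R/L\mathbb Z)^{m-1}$, with $\rho=1$.

The measure $\nu=\rho\,dx$ on $D$ has mass $M$. From now on the $X_i$ have law $\nu/M$, and an allocation gives each of them mass one. On $L\mathcal C$ the optimal cost is $L^{m+2}W_M^2$. We extend $p$ smoothly to a neighborhood of $\bar{\mathcal C}$ and write

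$$\lambda=\rho^{1/m},\qquad d(x)=\min\{\operatorname{dist}(x,\partial D),L/4\}.$$

Constants $c,C$ do not depend on $M$ or on the points considered. Three standard facts hold uniformly in $L$. Any $x,y\in\bar D$ are joined in $\bar D$ by a path of length at most $C|x-y|$. The mass $\nu(B(x,r))$ is comparable to $r^m$ for $r\le L$. Finally,

$$\inf_{k\in\mathbb R}\int_{B(x,r)}|f-k|^2d\nu\le Cr^2\int_{B(x,Cr)}|\nabla f|^2d\nu.$$

### 3.2 Linearization of the Density and the Boundary

**Lemma 1.** *For each $x_0\in\bar D$ there is a diffeomorphism $\Theta$ of $B(x_0,cL)$ onto an open subset of $\mathbb R^m$ with*

$$\Theta(x_0)=0,\qquad\det D\Theta=\rho,\qquad\|D^k\Theta\|+\|D^k(\Theta^{-1})\|\le C_kL^{1-k},\tag{6}$$

*such that the matrix $A$ defined by $(D\Theta^TD\Theta)^{-1}=\lambda^{-2}(I+A)$ satisfies*

$$|A(x)|\le C|x-x_0|^2/L^2.\tag{7}$$

*For $x_0\in\partial D$ there is also a diffeomorphism satisfying (6) and $|A(x)|\le C|x-x_0|/L$, for which $x\in D$ if and only if $(\Theta x)_1>0$.*

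We call these *interior charts* and *boundary charts*. For both, $|DA|\le C/L$ and $\det(I+A)=1$. Hence $\operatorname{tr}A=O(|A|^2)$.

*Proof.* By scaling take $L=1$, and let $x_0=0$. For the interior chart put $v=\nabla\log\lambda(0)$ and

$$\Theta_0(x)=\lambda(0)\big(x+(v\cdot x)x-\tfrac12|x|^2v\big).$$

The matrix $D\Theta_0/\lambda(0)$ is $(1+v\cdot x)I$ plus an antisymmetric matrix of size $O(|x|)$. Hence $D\Theta_0^TD\Theta_0=\lambda^2I+O(|x|^2)$. The function $q=(\rho/\det D\Theta_0)\circ\Theta_0^{-1}$ therefore has $q(0)=1$ and $\nabla q(0)=0$. Let

$$\Theta_1(y)=\Big(\int_0^{y_1}q(s,y_2,\dots,y_m)\,ds,\ y_2,\dots,y_m\Big).$$

Then $\det D\Theta_1=q$ and $D\Theta_1=I+O(|y|^2)$, and we take $\Theta=\Theta_1\circ\Theta_0$.

For the boundary chart, rotate so that $D$ is locally $\{x_1>\gamma(x')\}$ with $\gamma(0)=0$ and $\nabla\gamma(0)=0$. Repeat the construction with $\Theta_0(x)=\lambda(0)(x_1-\gamma(x'),x')$. Now $D\Theta_1=I+O(|y|)$, and $\Theta_1$ preserves the sign of $y_1$. ∎

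### 3.3 The Green Function

Let $G$ now be the Green function of $D$, so that $-\operatorname{div}(\rho\nabla G(\cdot,y))=\delta_y-\rho/M$ and $\int G(\cdot,y)\,d\nu=0$. It is symmetric and satisfies the classical bounds [17]

$$|\nabla_x^j\nabla_y^lG(x,y)|\le C_{j,l}|x-y|^{2-m-j-l}.\tag{8}$$

Fix a smooth radial probability density $\eta$ supported in $B(0,1)$, with $\eta(0)>0$, and put $\eta_r=r^{-m}\eta(\cdot/r)$. For $x\in\bar D$ and $r\le L$ define

$$k_{x,r}(y)=\frac{\eta_r(y-x)}{\int\eta_r(\cdot-x)\,d\nu},\qquad\varphi_{x,r}=\int G(\cdot,y)k_{x,r}(y)\,d\nu(y).$$

The function $\nabla_xk_{x,r}$ has mean zero. Thus (8) and the Schauder estimates [12] give

$$|\nabla_x^j\nabla_y^l\varphi_{x,r}(y)|\le C(r+|x-y|)^{2-m-j-l},\qquad j\le1,\ l\le2.\tag{9}$$

Let $\Phi$ be the Newtonian kernel, $-\Delta\Phi=\delta_0$. If $F$ is supported in a ball of radius $r\ge2$, then

$$\|\nabla(\Phi*F)\|\le Cr\|F\|,\qquad\|D^2(\Phi*F)\|\le C(\|F\|\log r+\|DF\|).\tag{10}$$

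The second bound follows by splitting the integral at distance one.

For $m=3$, let $H_D$ be the limit (2) formed with $D$ and $\rho$. On $L\mathcal C$ it equals $L^{-1}H(x/L)$, and on the torus it is a constant of size $O(1/L)$. For $m\ge4$ we set $H_D=0$.

**Lemma 2.** *Let $m=3$ and $d=d(x)$. The limit $H_D(x)$ exists, and for $s\le d/10$ the expression under the limit differs from it by $O(sd^{-2}\log(d/s))$. Moreover, let*

$$v(y)=\rho(x)^{-1}\int\eta_r(x-w)\rho(w)\nabla_wG(w,y)\,dw,$$

*where $r$ lies in a fixed compact subset of $(0,\infty)$ and $d$ is large. Then, with $c_\eta=\int|\nabla\Phi*\eta|^2$,*

$$\rho(x)\int|v|^2d\nu=c_\eta/r+H_D(x)+O(d^{-3/2}\log d).\tag{11}$$

*Proof.* Let $w,y\in B(x,d/8)$ and $G_0(w,y)=\Phi(w-y)/\sqrt{\rho(w)\rho(y)}$. Direct calculation gives

$$-\operatorname{div}(\rho\nabla G_0(\cdot,y))=\delta_y+O(L^{-2}|\cdot-y|^{-1}).$$

Also $G-G_0=O(1/d)$ on $\partial B(y,d/2)$. The interior gradient estimate yields

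$$\nabla_w(G-G_0)=O\big(d^{-2}\log(d/|w-y|)\big).$$

With $e=\nabla\log\sqrt\rho\,(x)=O(1/L)$, we get

$$\sqrt{\rho(x)\rho(y)}\,\nabla_xG(x,y)=\nabla\Phi(x-y)-\Phi(x-y)e+O\big(d^{-2}\log(d/|x-y|)\big).$$

The first term is odd in $x-y$ and the second is even, so their product integrates to zero over annuli. Since $\int_{|y|>s}|\nabla\Phi|^2=1/(4\pi s)$, squaring and integrating proves the first assertion.

Now take $s=\sqrt d$. For $|x-y|\le s$, the same expansion shows that $\sqrt{\rho(x)\rho(y)}\,v(y)$ is the sum of three terms: the odd function $\nabla\Phi*\eta_r(x-y)$, an even function of size $O(L^{-1}(1+|x-y|)^{-1})$, and $O(d^{-2}\log d)$. As $\Phi*\eta_r=\Phi$ outside $B(0,r)$, this region contributes

$$c_\eta/r-1/(4\pi s)+O(sd^{-2}\log d).$$

For $|x-y|>s$, the symmetry of $\eta$ and (8) give $v(y)=\nabla_xG(x,y)+O(|x-y|^{-4})$. Replacing $v$ by $\nabla_xG$ there costs $O(s^{-3})$, and (11) follows. ∎

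**Lemma 3.** *Let $m=3$ and $t=\operatorname{dist}(x,\partial\mathcal C)$. As $t\to0$,*

$$H(x)=\frac1{8\pi t}+O(\log(1/t)).$$

*Proof.* Choose coordinates in which $x=(t,0,0)$ and $\mathcal C$ is locally $\{y_1>\gamma(y')\}$, with $\gamma(0)=0$ and $\nabla\gamma(0)=0$. The map $\Psi(y)=(y_1-\gamma(y'),y')$ preserves volume, fixes $x$ and has $D\Psi(y)=I+O(|y-x|)$.

The Neumann function of the half-space is $N(x,y)=\Phi(x-y)+\Phi(x^*-y)$, where $x^*$ is the mirror image of $x$. For $r<t/2$, let $N_r$ be $\partial_{x_k}N$ convolved with $\eta_r$ in $x$. Let $\zeta$ be a fixed cutoff equal to one near the origin, and put $f=\zeta\,N_r\circ\Psi$. Then

$$f(y)=\int\nabla f\cdot\nabla G(\cdot,y)\,p\,dw+O(1).$$

In this integral, replace $p$ by $p(x)$, pass to the flat metric through $\Psi$, and move $\zeta$ to the second factor. The total error is at most

$$C\int|w-x|^{-2}|w-y|^{-2}dw+C\le C/|x-y|.$$

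The resulting half-space integral is $p(x)\,\partial_k\big(\eta_r*[(\zeta G(\cdot,y))\circ\Psi^{-1}]\big)(x)$. Letting $r\to0$ gives

$$p(x)\nabla_xG(x,y)=\zeta(y)(\nabla_xN)(x,\Psi y)+O(|x-y|^{-1}).$$

The first term in (2) thus equals $\int_{\{y_1>0\}\setminus B(x,s)}|\nabla_xN|^2dy+O(\log(1/s))$.

The integrand is even in $y_1$. By Fourier transformation,

$$\int_{\mathbb R^3}\partial_k\Phi(w-y)\,\partial_k\Phi(-y)\,dy=\frac{\partial_k^2|w|}{8\pi}.$$

At $w=x-x^*$ this is $0$ for $k=1$ and $1/(16\pi t)$ for $k=2,3$. The half-space integral is therefore $1/(4\pi s)+1/(8\pi t)+O(s/t^2)$. Take $s=t^2$ and use the first assertion of Lemma 2, which is scale invariant. ∎

## 4 Auxiliary Results for Optimal Allocations

We write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\kappa,k>0$ we have $\Pr(|X|>L^\kappa Y)\le L^{-k}$ for large $L$. For random functions, the bound must hold simultaneously at all points considered. Our random quantities are bounded by powers of $L$, so these estimates pass to expectations. Events of probability $O(L^{-k})$ for every $k$ are discarded without comment.

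For deterministic $\varphi$, Bernstein's inequality gives

$$\sum_i\varphi(X_i)-\int\varphi\,d\nu\prec\|\varphi\|_{L^2(\nu)}+\|\varphi\|.\tag{12}$$

For the smooth families used below, a union bound over a grid of polynomial size makes (12) simultaneous in the parameters.

### 4.1 Weights and Displacements

By Kantorovich duality, the optimal allocation $T$ is unique almost everywhere and is a weighted nearest neighbor rule (see [3]). That is, there are weights $w(q)$, indexed by the sample points, such that $T(x)$ attains the maximum in

$$u(x)=\max_q\big(w(q)-\tfrac12|x-q|^2\big).$$

The displacement is $\xi=T-x=\nabla u$, and we put $K=\|\xi\|$. The function

$$g(x,q)=\tfrac12|x-q|^2+u(x)-w(q)$$

is nonnegative and vanishes at $q=T(x)$. We record three consequences.

First, let $S$ map into the sample and give mass one to each sample point in the support of a function $\chi$. Then the weights cancel, and

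$$\int\big(\chi(S)|S-x|^2-\chi(T)|\xi|^2\big)d\nu=2\int\chi(S)g(x,S)\,d\nu-2\int(\chi(S)-\chi(T))u\,d\nu.\tag{13}$$

Second, in local coordinates,

$$g(x,q)=g(x+y,q)+y\cdot(q-T(x))-Q(x,y),\tag{14}$$

where

$$Q(x,y)=u(x+y)-u(x)-y\cdot\xi(x)+\tfrac12|y|^2=g(x+y,T(x))\ge0.$$

Third, if $\int\varphi\,d\nu=0$, then Taylor's formula applied to $\int\varphi(T)\,d\nu=\sum_i\varphi(X_i)$ gives

$$\Big|\int\nabla\varphi\cdot\nabla u\,d\nu-\sum_i\varphi(X_i)\Big|\le C\int|\xi(y)|^2\sup_{D\cap B(y,CK)}|D^2\varphi|\,d\nu(y).\tag{15}$$

For now, normalize $u$ by $\int u\,d\nu=0$. Its local averages are then

$$u_r(x)=\int u\,k_{x,r}\,d\nu=\int\nabla\varphi_{x,r}\cdot\nabla u\,d\nu.$$

**Lemma 4.** *In every sample space, $K\prec1$.*

*Proof.* We use the theorem of García Trillos and Slepčev [10]. On a bounded connected Lipschitz domain in dimension $m\ge3$, with a density bounded above and away from zero, the $\infty$-transport distance to the empirical measure is at most $C_k(\log M/M)^{1/m}$ with probability $1-O(M^{-k})$. Hence there is an allocation $S$ with $\sigma=\|S-x\|\prec1$. For the torus and the slab, apply the theorem to a cube.

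By (9) and (12),

$$\omega=\sup_{x,\ 1\le r\le L}\Big|\sum_i\nabla_x\varphi_{x,r}(X_i)\Big|\prec1.$$

We may assume $K\ge1+\sigma$. Put

$$e(R)=\sup_xR^{-m}\int_{B(x,R)}|\xi|^2d\nu\le CK^2.$$

For $K\le r\le L$, (9) and (15) give $\|\nabla u_r\|\le\omega+Ce(r)/r$.

Let $R=NK$, with a constant $N$ to be chosen, and write $e=e(R)$. We claim that

$$e\le C(\sigma+\omega)^2.\tag{16}$$

If $R>L$, this follows from $\int|\xi|^2d\nu\le\sigma^2M$. Otherwise let $r=\theta R$, where $1/N\le\theta<1$. The Poincaré inequality and the bound on $\nabla u_r$ give

$$\Big(R^{-m}\int_{B(x,4R)}|u-u_r(x)|^2d\nu\Big)^{1/2}\le CR\big(\theta\sqrt e+\omega+\theta^{-m-1}e/R\big).$$

Apply (13) with a $1/R$-Lipschitz cutoff $\chi$ that equals one on $B(x,2R)$ and vanishes outside $B(x,3R)$. A constant may be subtracted from $u$ in the last integral of (13). Since $g\ge0$, we obtain

$$e\le C\sigma^2+C(\sigma+\sqrt e)\big(\theta\sqrt e+\omega+\theta^{-m-1}e/R\big).$$

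Here $e/R\le C\sqrt e/N$. Choosing $\theta$ small and then $N$ large proves (16).

Take $x$ with $|\xi(x)|\ge K/2$. From $u(T(x))\ge w(T(x))$ we get $u(T(x))-u(x)\ge K^2/8$. For $r=\theta'K$ we have $\|u-u_r\|\le C\theta'K^2$, and the Poincaré inequality gives $\|\nabla u_r\|\le C_{\theta'}\sqrt e$. Therefore

$$K^2/8\le C\theta'K^2+C_{\theta'}K\sqrt e.$$

A small $\theta'$ and (16) yield $K\le C(\sigma+\omega)$. ∎

Define $U=\sum_iG(\cdot,X_i)$ if $m=3$, and $U=0$ if $m\ge4$.

**Lemma 5.** *We have $u(x)-u(y)\prec1+|x-y|^{1/2}$ on $\bar D$. Simultaneously for all unit balls $B\subset D$,*

$$\int_B(|\nabla U|+|u-U|)\,dx\prec1.$$

*Proof.* Lemma 4, (9) and (15) give $u(x)=\sum_i\varphi_{x,1}(X_i)+O_\prec(1)$.

If $m\ge4$, then $\|\varphi_{x,1}\|_{L^2(\nu)}^2\le C\log L$, so $u\prec1$ by (12). This proves both assertions.

If $m=3$, then $\|\varphi_{x,1}-\varphi_{y,1}\|_{L^2(\nu)}^2\le C|x-y|$, which gives the first assertion. Let $B=B(x,1)$. There are $O_\prec(1)$ sample points in $B(x,2)$, and each contributes at most $C$ to $\int_B|\nabla U|$. By (8) and (12), the other points together contribute $O_\prec(1)$ to $\nabla U$ on $B$. Finally $\sum_i\varphi_{x,1}(X_i)=\int Uk_{x,1}\,d\nu$, so the $L^1$ Poincaré inequality on $B$ bounds $\int_B|u-U|$. ∎

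The next lemma shows that a map with a small value of $g$ is close to $T$.

**Lemma 6.** *Let $\Xi\subset D$ be covered by $N$ unit balls, and let $S$ map $\Xi$ into the sample with $S-x\prec1$. Then*

$$\Big(\int_\Xi|S-T|\,d\nu\Big)^2\prec N\int_\Xi g(x,S)\,d\nu.$$

*Proof.* Let $0<t\le1$ and let $e_j$ be a coordinate vector. By (14),

$$t|(S-T)\cdot e_j|\le g(x,S)+Q(x,te_j)+Q(x,-te_j).$$

The last two terms sum to $u(x+te_j)+u(x-te_j)-2u(x)+t^2$, which is nonnegative.

For each unit ball take a cutoff $0\le\chi\le1$ that equals one on the part of the ball where $d\ge3t$, is supported in $\{d\ge2t\}$, and has $\int(\chi+|\nabla\chi|)\,dx\le C$. Moving one difference onto $\chi$ bounds the integral of $\chi$ times that sum by $C(1+K)t^2$. The part of the ball where $d<3t$ has volume at most $Ct$. Thus, simultaneously in $t$,

$$\int_\Xi|S-T|\,d\nu\prec t^{-1}\int_\Xi g(x,S)\,d\nu+tN.$$

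This holds trivially for $t>1$ as well. Optimize over $t$. ∎

### 4.2 Comparison of Two Allocations

Let $D'$ be a torus or slab carrying $M'$ points, where $M\le M'\le2M$. Primes mark the objects belonging to $D'$. Let $h\le L^{4/5}$. We use either an interior chart $\Theta$ at $x_0$, with $B(x_0,h)\subset D$ and $D'$ a torus, or a boundary chart, with $D'$ a slab. In both cases $\Theta$ maps $B=D\cap B(x_0,h)$ into $D'$ and preserves mass. The samples *agree* if the points of the second sample in $\Theta(B)$ are exactly the images of the points of the first in $B$.

We can couple the samples so that

$$\Pr(\text{the samples do not agree})\le2\nu(B)/M.\tag{17}$$

Indeed, the two counts are binomial with mean $\nu(B)$. A binomial law with success probability $s$ is within total variation distance $s$ of the Poisson law with the same mean [4]. Couple the counts maximally, read the points from a common i.i.d. sequence, and fill the complements independently. If $M'=M$, the samples then always agree. In general the number of unmatched points is $O_\prec(1+h^{m/2})$.

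**Lemmas 7 and 9 are asserted on the event that the samples agree.** Put

$$S=\Theta^{-1}\circ T'\circ\Theta,\qquad\tilde u=u'\circ\Theta,\qquad\tilde U=U'\circ\Theta,\qquad P=\lambda^{-2}(I+A).$$

Below, $h$ is at least a fixed power of $L$. By Lemma 4, $S$ is then defined on $D\cap B(x_0,3h/4)$ and gives mass one to each sample point in $B(x_0,h/2)$. By (6),

$$S-x=P\nabla\tilde u+O_\prec(1/L).\tag{18}$$

Subtract one constant from $u,w,U$ and another from $u',w',U'$ so that $u(x_0)=\tilde u(x_0)=0$. This does not affect Lemma 5. Finally let

$$f=\lambda^{-2}\tilde u-u.$$

**Lemma 7.** *Let $L^{1/20}\le r\le h/4$ and $1/r+r^2/L^2\le C\delta$. If $|A|\le C\delta$ on $B(x_0,2r)$ and $f\prec r\delta$ on $D\cap B(x_0,2r)$, then*

$$\int_{B(x_0,r)}|S-T|\,d\nu\prec r^m\delta,\qquad\int_{B(x_0,r)}g(x,S)\,d\nu\prec r^m\delta^2.$$

*Proof.* For a nonnegative cutoff $\chi$ with $\|\nabla\chi\|\le C/r$, define

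$$F(x,q)=\chi(q)\Big(\lambda(q)^{-2}\big(\tfrac12|\Theta x-\Theta q|^2+\tilde u(x)\big)-\tfrac12|x-q|^2-u(x)\Big).$$

The weights cancel as in (13), so

$$\int\Big(\chi(S)g(x,S)+\frac{\chi(T)}{\lambda(T)^2}g'(\Theta x,\Theta T)\Big)d\nu=\int\big(F(x,T)-F(x,S)\big)d\nu.$$

When $q-x\prec1$,

$$\nabla_qF\prec\frac{1+|f(x)|}r+|A(x)|+\frac{r^{1/2}}L\prec\delta.$$

Here we used $2r^{1/2}/L\le1/r+r^2/L^2$.

Let $I(s)=r^{-m}\int_{B(x_0,sr)}|S-T|\,d\nu$. For fixed $1\le s<s'\le2$, a suitable $\chi$ and Lemma 6 give

$$I(s)^2\prec r^{-m}\int_{B(x_0,sr)}g(x,S)\,d\nu\prec\delta I(s').$$

Start from $I(2)\prec1$ and use $k$ intermediate radii. This gives $I(3/2)\prec\delta^{1-2^{-k}}$ for every $k$, and hence $I(3/2)\prec\delta$. Both assertions follow. ∎

A *cutoff at scale $R$* will mean a smooth $\chi\ge0$ supported in $B(x_0,R)$ with $\|D^k\chi\|\le CR^{-k}$ for $k\le3$. The next lemma concerns a single sample space. It shows that adding a weak flow $z$ to the optimal allocation costs at least what the linearized problem predicts.

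**Lemma 8.** *Let $B(x_0,4R)\subset D$, $cL^{1/20}\le R\le CL^{4/5}$, $1/R\le C\varepsilon$, $\varepsilon\le C\delta$ and $\delta\le CR^{-1/2}$. Let $S$ map $B(x_0,4R)$ into the sample and give mass one to each sample point in $B(x_0,3R)$. Suppose that on $B(x_0,4R)$ there are a smooth function $\bar U$ and smooth vector fields $V,z$ such that:*

1. *$S-x\prec1$ and $\int|S-T|\,d\nu\prec R^m\delta$;*
2. *$|u-\bar U|+|\nabla\bar U|+|D^2\bar U|\prec1$, $\ \bar U\prec R^{1/2}$ and $V-\nabla\bar U\prec\varepsilon$;*
3. *$z\prec\delta$, $\ Dz\prec\varepsilon$ and $\operatorname{div}(\rho z)=0$;*
4. *simultaneously for all smooth vector fields $Y$ supported in $B(x_0,3R)$,*
$$\int Y\cdot(S-T-z)\,d\nu\prec R^m\big(\|\operatorname{div}Y\|+\delta\|DY\|+\|Y\|/R\big).$$

*Then, for a cutoff $\chi$ at scale $R$,*

$$\int\big(\chi(S)|S-x|^2-\chi(T)|\xi|^2\big)d\nu\ge\int\chi\big(|V+z|^2-|V|^2\big)d\nu-O_\prec\big(R^m(\varepsilon\delta+R^{-3/2})\big).$$

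*Proof.* Write $\approx$ for equality up to the stated error. We treat the two terms on the right of (13).

*First term.* Choosing $x+y$ in the cell $T^{-1}(q)$ in (14) shows that $g(x,S)\prec|S-T|$. Hence

$$\int\chi(S)g(x,S)\,d\nu\approx\int\chi\,g(x,S)\,d\nu\ge\int\chi\,z\cdot(S-T)\,d\nu-\int\chi\,Q(x,z(x))\,d\nu,$$

where the inequality is again (14). By condition 4 with $Y=\chi z$, the first integral on the right is $\approx\int\chi|z|^2d\nu$. The second equals

$$\tfrac12\int\chi|z|^2d\nu+\int_0^1\!\!\int\chi\rho\,z\cdot\big(\xi(x+tz(x))-\xi(x)\big)dx\,dt.$$

The map $x\mapsto x+tz(x)$ is a diffeomorphism with Jacobian $1+O_\prec(\varepsilon)$. Changing variables by it alters the factor $\chi\rho z$ by $O_\prec(\varepsilon\delta)$, so the double integral is $\approx0$. Thus $\int\chi(S)g(x,S)\,d\nu$ is at least $\frac12\int\chi|z|^2d\nu$, up to the stated error.

*Second term.* Put $Y=\bar U\nabla\chi$. Conditions 1 and 2 give

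$$\int(\chi(S)-\chi(T))u\,d\nu\approx\int Y\cdot(S-T)\,d\nu,$$

and integration by parts gives

$$\int Y\cdot z\,d\nu=-\int\chi\nabla\bar U\cdot z\,d\nu\approx-\int\chi V\cdot z\,d\nu.$$

It remains to show that $\int Y\cdot J\,d\nu\approx0$, where $J=S-T-z$.

We have $Y\prec R^{-1/2}$ and $|DY|+|D^2Y|\prec1/R$. Let $\phi=-\zeta\,(\Phi*\operatorname{div}Y)$, where $\zeta$ is a cutoff at scale $3R$ equal to one on $B(x_0,2R)$. By (10), $D^2\phi\prec1/R$, and $Y_0=Y-\nabla\phi$ satisfies

$$Y_0\prec R^{-1/2},\qquad DY_0\prec R^{-1},\qquad\operatorname{div}Y_0\prec R^{-3/2}.$$

Condition 4 gives $\int Y_0\cdot J\,d\nu\approx0$. Moreover $\int\nabla\phi\cdot z\,d\nu=0$ and $\int(\phi(S)-\phi(T))\,d\nu=0$. Taylor's formula therefore gives

$$\int\nabla\phi\cdot J\,d\nu\prec\|D^2\phi\|\int|S-T|\,d\nu\prec R^m\delta/R.$$

This is also within the stated error. ∎

We return to the two samples. For an interior chart, define

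$$V=\rho^{-1}\,\eta*(\rho\nabla U),\qquad\tilde V=\rho^{-1}\,\eta*(\rho P\nabla\tilde U).$$

Both fields vanish when $m\ge4$. The following estimate replaces the locality of nearest neighbors.

**Lemma 9.** *Let $\Theta$ be an interior chart, $R\ge L^{1/20}$ and $200R\le h\le\min\{R^2,L^{4/5}\}$. Put $\delta=h^{-1/2}$ and $\varepsilon=1/R+R^2/L^2$. For a cutoff $\chi$ at scale $R$,*

$$\int\big(\chi(T)|\xi|^2-\chi|V|^2\big)d\nu=\int\big(\chi(S)|S-x|^2-\chi|\tilde V|^2\big)d\nu+O_\prec\big(R^m(\varepsilon\delta+R^{-3/2})\big).$$

*If $\rho=1$ and $\Theta$ is a translation, this holds with $\varepsilon=1/R$.*

*Proof.* We apply Lemma 8 once in each sample space. Let $z=\tilde V-V$.

*Step 1: bounds on $z$.* For $m=3$, both $\rho\nabla U$ and $\rho P\nabla\tilde U$ have divergence $\nu-\sum_i\delta_{X_i}$ in $B(x_0,h)$. Thus, in every dimension, $\operatorname{div}(\rho z)=0$ in $B(x_0,h/2)$.

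Put $U_1=\eta*U$ and $U_2=\eta*\tilde U$, and let $2\le r\le h/2$. By Lemma 5, these functions are $O_\prec(r^{1/2})$ on $B(x_0,r)$. Their derivatives of any fixed order are $O_\prec(1)$, as are $u-U_1$ and $\tilde u-U_2$. Moving the slowly varying coefficients through the convolution gives

$$V=\nabla U_1+O_\prec(1/L),\qquad\tilde V=P\nabla U_2+O_\prec(1/L),\tag{19}$$

with the same bound for the derivatives of the remainders. Let $Z=\lambda^{-2}U_2-U_1$. By (7), on $B(x_0,r)$,

$$\rho z=\nabla(\rho Z)+F,\qquad|F|+|DF|+|D^2F|\prec\varepsilon_r:=r^2/L^2+r^{1/2}/L.$$

Take a cutoff $\zeta$ at scale $r$ equal to one on $B(x_0,3r/4)$. On that ball, $\rho Z-\Phi*\operatorname{div}(\zeta F)$ is harmonic and of size $O_\prec(r^{1/2}+r\varepsilon_r)$. The derivative estimates for harmonic functions and (10) give

$$|z|+|\nabla Z|\prec r^{-1/2}+\varepsilon_r,\qquad Dz\prec r^{-3/2}+\varepsilon_r\qquad\text{on }B(x_0,r/2).$$

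Use the first bound with $r=h/2$, noting that $\varepsilon_r\le C\delta$ because $h\le L^{4/5}$. Use the second with $r=100R$. On $B(x_0,50R)$ we get $|z|+|\nabla Z|\prec\delta$ and $Dz\prec\varepsilon$.

*Step 2: the inequality in $D$.* We have $f=Z+O_\prec(1)\prec R\delta$ on $B(x_0,50R)$. Lemma 7 gives condition 1 of Lemma 8 on $B(x_0,25R)$. Step 1 gives conditions 2 and 3 there, with $\bar U=U_1$. By (18) and (19),

$$S-T-z=P\nabla(\tilde u-U_2)-\nabla(u-U_1)+O_\prec(1/L).$$

Furthermore,

$$|\operatorname{div}(\rho PY)|+|\operatorname{div}(\rho Y)|\le C\big(|\operatorname{div}Y|+|A||DY|+|Y|/L\big).$$

Integration by parts gives condition 4 for all $Y$ supported in $B(x_0,25R)$. Lemma 8 now proves the inequality "$\le$".

*Step 3: the inequality in $D'$.* At the point $\Theta x$ define

$$S'=\Theta(T(x)),\quad V'=D\Theta\,\tilde V,\quad z'=-D\Theta\,z,\quad\bar U'=U_2,\quad\chi'=\lambda^{-2}\chi,$$

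with the right sides evaluated at $x$. We use the radius $2\lambda(x_0)R$. Conditions 1–3 follow from (6), (19) and the preceding steps. In particular $\operatorname{div}z'=0$, because $\Theta$ preserves mass.

For condition 4, note that

$$S'-T'-z'=-D\Theta\,(S-T-z)+O_\prec(1/L).$$

A test field $Y'$ thus corresponds to $Y=D\Theta^T(Y'\circ\Theta)$, for which

$$\operatorname{div}Y=\lambda^2\operatorname{div}Y'+O\big(|A||DY'|+|Y'|/L\big).$$

So condition 4 also carries over. In the original coordinates, Lemma 8 says that, up to the permitted error,

$$\int\Big(\frac{\chi(T)}{\lambda(T)^2}|\Theta T-\Theta x|^2-\frac{\chi(S)}{\lambda(S)^2}|\Theta S-\Theta x|^2\Big)d\nu\ge\int\frac{\chi}{\lambda^2}\big(|D\Theta\,V|^2-|D\Theta\,\tilde V|^2\big)d\nu.$$

For $q-x\prec1$, the function $q\mapsto\chi(q)\big(\lambda(q)^{-2}|\Theta q-\Theta x|^2-|q-x|^2\big)$ has gradient $O_\prec(\varepsilon)$. By condition 1, removing $\Theta$ and $\lambda$ from the left side costs $O_\prec(R^m\varepsilon\delta)$. The same holds on the right, since $A\prec\varepsilon$ and $z\prec\delta$. This proves "$\ge$".

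If $\rho=1$ and $\Theta$ is a translation, then $A$, $F$, the remainders in (18) and (19), and the conversion errors in Step 3 all vanish. The proof then works with $\varepsilon=1/R$. ∎

### 4.3 Uniformly Distributed Points on the Torus

On the torus, the law of $\xi(x)$ does not depend on $x$ and is invariant under signed permutations of the coordinates. Define

$$\alpha_M=E|\xi(x)|^2-H_D.$$

**Lemma 10.** *There is $a>0$ such that $\alpha_M=a+O_\prec(L^{-36/35})$.*

*Proof.* For $m=3$, $V(x)$ is a sum of independent centered vectors, and $E|V(x)|^2$ is given by (11) with $r=1$. Setting $c_\eta=0$ for $m\ge4$, we have in all dimensions

$$E\int\big(\chi(T)|\xi|^2-\chi|V|^2\big)dx=\big(\alpha_M-c_\eta+O_\prec(L^{-3/2})\big)\int\chi\,dx.$$

Compare two tori with $M\le M'\le2M$. Take $R=L^{24/35}$, $h=200R$ and a cutoff with $\int\chi\ge cR^m$. When the samples agree, Lemma 9 shows that the two random integrals differ by $O_\prec(R^{m-3/2})$.

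By (17), agreement fails with probability at most $C(R/L)^m\le CL^{-33/35}$. On that event, split $\chi$ into cutoffs at scale $r=L^{1/5}$ with bounded overlap. Only $O_\prec(R^{m/2})$ pieces lie within distance $200r$ of an unmatched point, and each contributes $O_\prec(r^m)$. Lemma 9, with radii $r$ and $200r$, applies to all other pieces. The difference is then

$$O_\prec\big(R^{m/2}r^m+R^mr^{-3/2}\big)=O_\prec(R^mL^{-3/10}).$$

Altogether $\alpha_M-\alpha_{M'}\prec L^{-36/35}$. Summing over doublings of $M$ gives the limit and the rate.

Finally, $|\xi(x)|$ is at least the distance from $x$ to its nearest sample point. Hence

$$\Pr(|\xi(x)|\le s)\le V_ms^m,\tag{20}$$

which shows that $a>0$. ∎

### 4.4 General Distributions

We first evaluate the cost away from the boundary.

**Lemma 11.** *Let $R,h,\varepsilon,\delta,\chi$ be as in Lemma 9, with $h\le d(x_0)/2$. Then*

$$E\int\chi(T)|\xi|^2d\nu=\int\chi\,(a\lambda^{m-2}+H_D)\,dx+O_\prec\big(R^m(\varepsilon\delta+R^{-3/2}+L^{-36/35})\big).$$

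*Proof.* Couple the sample with a torus having $M'=M$, so that the samples agree. We compute the expectations of the other three terms in Lemma 9. On the support of $\chi$ we have $|A|^2+L^{-2}\le C\varepsilon\delta$.

Let $v$ have the law of the displacement on the torus. By translation invariance,

$$E\int\chi(S)|S-x|^2d\nu=\int\chi(x)\,E\big|x-\Theta^{-1}(\Theta x-v)\big|^2d\nu(x).$$

Expand in $v$. The quadratic term has mean $m^{-1}E|v|^2\operatorname{tr}P$. The cubic term has mean zero by symmetry, and the rest is $O_\prec(L^{-2})$. Since $\operatorname{tr}A=O(|A|^2)$, the result is

$$E|v|^2\int\chi\lambda^{m-2}dx+O_\prec(R^m\varepsilon\delta).\tag{21}$$

With Lemma 10, this settles the case $m\ge4$.

Let $m=3$. By (11),

$$\rho\,E|V|^2=c_\eta+H_D+O_\prec(R^{-3/2}).\tag{22}$$

For fixed $x$, the $k$-th coordinate of $\tilde V(x)$ is $\int Y_k(y)\cdot\nabla U'(\Theta x+y)\,dy$, where

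$$Y_k(y)=\rho(x)^{-1}\,\eta\big(x-\Theta^{-1}(\Theta x+y)\big)\,\nabla(\Theta^{-1})_k(\Theta x+y).$$

For fields supported in a ball of bounded radius, (8) bounds the quadratic form $Y\mapsto E(\int Y\cdot\nabla U')^2$ by $C\|Y\|^2$. By reflection symmetry, even and odd fields are orthogonal for this form. With $B=D\Theta(x)^{-1}$, the even part of $Y_k$ is $\rho(x)^{-1}\eta(By)B^Te_k+O(L^{-2})$, and its odd part is $O(1/L)$. As $\eta$ is radial, summing over $k$ gives

$$E|\tilde V(x)|^2=\Psi(B^TB)+O(L^{-2})$$

for a function $\Psi$ with uniformly bounded first and second derivatives on the relevant matrices.

The function $\Psi$ is invariant under conjugation by signed permutations. Its derivative at $\lambda^{-2}I$ is therefore a multiple of the trace. The matrix $\lambda^2B^TB-I$ has the same eigenvalues as $A$, so $\Psi(B^TB)=\Psi(\lambda^{-2}I)+O(|A|^2)$. For $B=\lambda^{-1}I$, the even field above is $\lambda^{-1}\eta_\lambda e_k$. Applying (11) on the torus with $r=\lambda(x)$ yields

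$$\rho\,E|\tilde V|^2=c_\eta+\lambda H_{D'}+O_\prec(\varepsilon\delta+L^{-3/2}).\tag{23}$$

Insert (21)–(23) into Lemma 9. The terms $c_\eta$ cancel, and the coefficient of $\int\chi\lambda\,dx$ is $E|v|^2-H_{D'}=\alpha_M$. Apply Lemma 10. ∎

We turn to a thin layer along the boundary. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. For the slab $D'$ with $M'$ points and side $L'$, define

$$e(M',\tau)=(L')^{1-m}\,E\int_{D'}\psi\big(T'(y)_1/\tau\big)|\xi'(y)|^2dy.$$

This number does not depend on $\mathcal C$ or $p$.

**Lemma 12.** *Let $M\le M'\le2M$, $L^{1/12}\le\tau\le2L^{1/12}$ and $\chi_0=\psi(\lambda d/\tau)$. Then*

$$E\int\chi_0(T)|\xi|^2d\nu=e(M',\tau)\int_{\partial D}\lambda^{m-3}dS+O_\prec(L^{m-1-1/12}).$$

*Proof.* Put $h=L^{1/2}$ and $R=L^{1/4}$. Take a boundary chart at $x_0$, and couple the sample with the slab. By (17), agreement fails with probability $O(L^{-m/2})$, which is negligible here. Assume that the samples agree.

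We first show that $f\prec1$ on $D\cap B(x_0,2R)$. On $D\cap B(x_0,3h/4)$, Lemmas 4 and 5 and (18) give

$$f\prec h^{1/2},\qquad\nabla f\prec1,\qquad S-T=\nabla f+O_\prec(h/L).$$

Extend $\hat f=f\circ\Theta^{-1}$ evenly across $\{y_1=0\}$. For $|y|\le CR$, let

$$\phi=\zeta\,\big(\Phi*\eta(\cdot-y)-\Phi*\eta\big).$$

Here $\zeta$ is a cutoff at scale $ch$ around the origin that equals one on $B(0,ch/2)$, and $c$ is small.

Apply Taylor's formula to $\int(\phi(\Theta S)-\phi(\Theta T))\,d\nu=0$, and do the same for the reflection of $\phi$. Since $\int|\nabla\phi|\le Ch$, this gives

$$\int_{\mathbb R^m}\nabla\phi\cdot\nabla\hat f\prec\int\sup_{B(\cdot,\,C(K+K'))}|D^2\phi|+\frac{h^2}L\prec1.$$

On the other hand, $-\Delta\phi=\eta(\cdot-y)-\eta+O(Rh^{-m-1})$ on its support. Hence $\hat f(y)-\hat f(0)\prec1+Rh^{-1/2}\prec1$, as claimed.

Lemma 7 with $r=R$ and $\delta=1/R$ gives $\int_{B(x_0,R)}g(x,S)\,d\nu\prec R^{m-2}$. The set $\Xi=D\cap B(x_0,R)\cap\{d\le C\tau\}$ is covered by $O(\tau R^{m-1})$ unit balls. By Lemma 6,

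$$\int_\Xi|S-T|\,d\nu\prec R^{m-1}(\tau/R)^{1/2}.\tag{24}$$

Let $\theta$ be a cutoff at scale $R$ around $x_0$. In $\int\theta(x)\chi_0(T)|T-x|^2d\nu$, we may replace $T$ by $S$ at the cost (24). On $B(x_0,CR)$, the chart multiplies distances by $\lambda(x_0)(1+O(R/L))$. In particular,

$$\lambda(q)d(q)=(\Theta q)_1(1+O(R/L)),\qquad|S-x|^2=\lambda(x_0)^{-2}|\xi'(\Theta x)|^2(1+O(R/L)).$$

In the layer we also have $\theta(\Theta^{-1}(y_1,y'))=\theta(\Theta^{-1}(0,y'))+O(\tau/R)$. The law of the slab is invariant under translations in $y'$, and on the boundary $dy'=\lambda^{m-1}(1+O(R/L))\,dS$. Consequently

$$E\int\theta\,\chi_0(T)|\xi|^2d\nu=e(M',\tau)\int_{\partial D}\theta\lambda^{m-3}dS+O_\prec\Big(R^{m-1}\Big(\sqrt{\frac\tau R}+\frac{\tau^2}R+\frac{\tau R}L\Big)\Big).$$

The inner bracket is $O(L^{-1/12})$. Sum over a partition of unity of the layer consisting of $O((L/R)^{m-1})$ such functions $\theta$. ∎

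## 5 Proof of Theorem 1

### 5.1 The Expansion

Let $D=L\mathcal C$, and take $M'$, $\tau$ and $\chi_0$ as in Lemma 12. Define

$$R(x)=\min\{d(x)/400,\ L^{24/35}\},\qquad h(x)=\min\{d(x)/2,\ L^{4/5}\}.$$

The function $R$ is $1/400$-Lipschitz. A Whitney partition of unity therefore writes $1-\chi_0$ as a sum of cutoffs at scales $R(x_j)$ around points $x_j$, with bounded overlap and $d(x_j)\ge c\tau$. Lemma 11 applies to each of them.

At depth $t$ we have $\varepsilon\le C(t^{-1}+L^{-22/35})$ and $\delta\le C(t^{-1/2}+L^{-2/5})$. The error per unit volume is thus

$$O_\prec\big(t^{-3/2}+L^{-2/5}t^{-1}+L^{-22/35}t^{-1/2}+L^{-36/35}\big).$$

The set $\{d\le t\}$ has volume at most $CtL^{m-1}$, so these errors sum to $O_\prec(L^{m-1-1/35})$. Together with Lemma 12, this gives

$$E\int|\xi|^2d\nu=\int_D(1-\chi_0)(a\lambda^{m-2}+H_D)\,dx+e(M',\tau)\int_{\partial D}\lambda^{m-3}dS+O_\prec(L^{m-1-1/35}).\tag{25}$$

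Put $c_1=\int_0^\infty\psi(t)\,dt$ and $c_2=\int_1^2\psi(t)\,dt/t$. In normal coordinates at the boundary,

$$\int_D\chi_0\lambda^{m-2}dx=c_1\tau\int_{\partial D}\lambda^{m-3}dS+O(\tau^2L^{m-2}).$$

For $m=3$, Lemma 3 and definition (3) give in the same way

$$L^{-2}\int_D(1-\chi_0)H_D\,dx=\Lambda(\mathcal C,p)+\frac1{8\pi}\int_{\partial\mathcal C}\Big(\log\frac{Lp^{1/3}}\tau-c_2\Big)dS+O_\prec(\tau/L).$$

Define

$$\beta(M',\tau)=e(M',\tau)-ac_1\tau-\mathbf 1_{\{m=3\}}\frac{\log\tau+c_2}{8\pi},$$

which does not depend on $\mathcal C$ or $p$. Equation (25) becomes

$$\begin{aligned}E\int|\xi|^2d\nu={}&aL^m\int_{\mathcal C}p^{1-2/m}dx+\beta(M',\tau)L^{m-1}\int_{\partial\mathcal C}p^{1-3/m}dS\\&+\mathbf 1_{\{m=3\}}L^2\Big(\frac1{24\pi}\int_{\partial\mathcal C}\log(Mp)\,dS+\Lambda(\mathcal C,p)\Big)+O_\prec(L^{m-1-1/35}).\end{aligned}\tag{26}$$

Let $\beta_M=\beta(M,M^{1/(12m)})$. Formula (26) holds with both $\beta_M$ and $\beta_{M'}$, and its other main terms are the same in the two cases. Hence

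$$\beta_M-\beta_{M'}\prec L^{-1/35}\qquad(M\le M'\le2M).$$

Summing over doublings shows that $\beta_M=b+O_\prec(L^{-1/35})$ for some constant $b$. Insert this in (26) and divide by $L^{m+2}$. Since $1/36<1/35$, we obtain (4) and (5) with the stated remainder.

### 5.2 The Sign of the Correction

Let $m\ge4$. The argument of Section 5.1 also applies to the slab, whose expected cost is therefore

$$aL^m+2bL^{m-1}+O(L^{m-1-1/36}).$$

By Lemma 10, the expected cost on the torus is $aL^m+O(L^{m-1-1/36})$.

Glue the two faces of the slab to form a torus with the same sample. Let $T$ and $g$ belong to the torus, and let $S$ be the optimal allocation of the slab. Gluing does not increase distances, so (13) with $\chi=1$ gives

$$E\int g(x,S)\,dx\le bL^{m-1}+O(L^{m-1-1/36}).\tag{27}$$

By (20) and symmetry, there is $\gamma>0$, depending only on $m$, such that $\Pr(\xi(x)_1\le-2\gamma)\ge1/(4m)$. Let $\Xi=\{0<x_1<\gamma\}$. If $x\in\Xi$ and $\xi(x)_1\le-2\gamma$, then $T(x)$ lies at least $\gamma$ beyond the glued face, while $S(x)$ stays on the same side as $x$. Both displacements are $O_\prec(1)$, so $|S(x)-T(x)|\ge\gamma$. It follows that

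$$E\int_\Xi|S-T|\,dx\ge cL^{m-1}.$$

Lemma 6 and Jensen's inequality now give $E\int g(x,S)\,dx\ge L^{m-1-\kappa}$ for every $\kappa>0$ and all large $L$. For $\kappa<1/36$, this contradicts (27) unless $b>0$. ∎
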